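\documentclass[a4paper,12pt]{article}
\usepackage{times,amsmath,amssymb,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}\par\medskip}

\newcommand{\Forget}{\mathsf{Forget}}
\newcommand{\NP}{\textup{NP}}
\newcommand{\coNP}{\textup{co-NP}}
\newcommand{\PIP}{$\Pi_2^{\rm P}$}
\newcommand{\VarEQ}{\textsc{var-equivalence}}
\newcommand{\VarIND}{\textsc{var-independence}}
\newcommand{\VarWeak}{\textsc{var-weak}}
\newcommand{\VarStrong}{\textsc{var-strong}}
\newcommand{\VarEnt}{\textsc{var-entailment}}
\newcommand{\VarMatch}{\textsc{var-match}}

\title{On the Complexity of Forgetting in Horn Fragments:\\
A Short Proof by Graph Colouring}
\author{Claude}
\date{Autonomous unpublished manuscript}

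\begin{document}
\maketitle

\begin{abstract}
Forgetting removes atoms from a knowledge base and keeps its consequences on
the other atoms. For Horn, renamable Horn and q-Horn theories, Wang proved that
it is \coNP-complete to decide whether a theory entails a result of forgetting,
or whether one such result entails another, even for acyclic Horn theories.
Deciding whether a result of forgetting entails a theory is tractable.
We give a short proof of this theorem. The upper bounds come from a single
satisfiability test. The lower bound comes from an entailment that says that
no three independent sets cover a given graph. The proof needs no prime
implicates, no analysis of derivations and no encoding of literals by atoms.
We also include brief proofs of the known results for CNF, DNF and Krom
theories.
\end{abstract}

\section{Introduction}
Since the work of Lin and Reiter \cite{LR}, \emph{forgetting} has been the
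usual name in knowledge representation for projecting a theory onto part of its
alphabet. Lang, Liberatore and Marquis \cite{LLM} studied its complexity in
full propositional logic. Wang \cite{Wang} did so for fragments with a
tractable satisfiability problem. Writing $\Forget(\Sigma,V)$ for the result of
forgetting a set $V$ of atoms from $\Sigma$, the questions are as follows.
\begin{itemize}
\item[(1)] \VarIND: is $\Forget(\Pi,V)\equiv\Pi$?
\item[(2)] \VarWeak: does $\Pi\models\Forget(\Sigma,V)$?\\
 \VarStrong: does $\Forget(\Sigma,V)\models\Pi$?\\
 \VarMatch: is $\Forget(\Sigma,V)\equiv\Pi$?
\item[(3)] \VarEnt: does $\Forget(\Pi,V)\models\Forget(\Sigma,V)$?\\
 \VarEQ: is $\Forget(\Pi,V)\equiv\Forget(\Sigma,V)$?
\end{itemize}
Table~\ref{tab} gives the answers. Its Horn column rests on the main theorem of
\cite{Wang} (Theorem~11 there, Theorem~\ref{thm:main} here). The Horn case of
\VarEQ\ goes back to Fl\"ogel, Kleine B\"uning and Lettmann \cite{FKL}, and
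Liberatore \cite{Lib20} later treated a special case of it.

\begin{table}[ht]
\centering
\caption{The classification of \cite{Wang} (``-c'' means complete)}\label{tab}
\begin{tabular}{l|l|l|c|c}
 & CNF & Horn/ren-Horn/q-Horn & Krom & DNF\\ \hline
\VarWeak   & \PIP-c  & \coNP-c & P & \coNP-c\\
\VarEnt    & \PIP-c  & \coNP-c & P & \coNP-c\\
\VarMatch  & \PIP-c  & \coNP-c & P & \coNP-c\\
\VarEQ     & \PIP-c  & \coNP-c & P & \coNP-c\\
\VarStrong & \coNP-c & P       & P & \coNP-c\\
\VarIND    & \coNP-c & P       & P & \coNP-c
\end{tabular}
\end{table}

The earlier hardness proofs known to us start from satisfiability, and so must
deal with the signs of literals. We start from graph colouring, whose
definition already has the right form. That three sets of vertices are
independent is a Horn theory. That their union lies inside a proper subset $W$
of the vertices is another Horn theory. Once $W$ is forgotten, the second
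theory says that the three sets miss a vertex. The first theory entails this
exactly when the graph is not 3-colourable.

This is the whole reduction. It also shows that the theory from which one
forgets can be fixed in advance, given only the number of forgotten atoms.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:forget} proves
the main theorem, which depends only on Lemmas~\ref{lem:sat}
and~\ref{lem:basic}, and supplies the standard arguments for the other columns
of the table. Section~\ref{sec:related} compares the proof with earlier ones,
and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
An \emph{interpretation} is a set of atoms, namely those that it makes true. In
a decision problem we consider only the atoms of the input. A \emph{theory} is
a finite set of formulas, identified with their conjunction.
\emph{Tractable} means decidable in polynomial time.

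\subsection{Clauses and terms}
A \emph{clause} is a disjunction, and a \emph{term} a conjunction, of a set of
literals that contains no complementary pair. The negation of a clause is thus
a term. A \emph{CNF theory} is a set of clauses, and a \emph{DNF theory} is a
disjunction of terms. A CNF theory is \emph{Krom} if its clauses have at most
two literals each.

The main theorem uses two textbook facts. Satisfiability of Krom theories is
tractable \cite{APT}. Deciding whether a graph is 3-colourable, that is,
whether three independent sets cover its vertices, is \NP-complete \cite{GJS}.

\subsection{Horn formulas and their variants}
A CNF theory is \emph{Horn} if each clause has at most one positive literal.
Its \emph{dependency graph} has an arc from $p$ to $q$ whenever some clause
contains both $\neg p$ and $q$. The theory is \emph{acyclic} if this graph has
no directed cycle.

A \emph{renaming} exchanges $p$ and $\neg p$ for all $p$ in some set of atoms.
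A CNF theory is \emph{ren-Horn} if some renaming makes it Horn. It is
\emph{q-Horn} \cite{BCH} if, after some renaming, the atoms can be split into
sets $Q$ and $H$ so that every clause has
\begin{enumerate}[(a)]
\item at most two atoms from $Q$,
\item at most one positive literal over $H$, and
\item no atom from $Q$ if it has a positive literal over $H$.
\end{enumerate}
Horn and ren-Horn theories are q-Horn with $Q=\emptyset$, and Krom theories are
q-Horn with $H=\emptyset$.

The next lemma is due to Boros, Crama and Hammer \cite{BCH} and is quoted in
\cite{Wang}. We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:sat}
For a q-Horn theory $\Sigma$ and a term $t$, satisfiability of $\Sigma\land t$
is tractable.
\end{lemma}
\begin{proof}
Add the literals of $t$ as unit clauses and run unit propagation, rejecting if
the empty clause occurs. Conditions (a)--(c) hold for unit clauses and pass to
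subclauses. So what remains is q-Horn, with at least two literals in each
clause. We claim that it is satisfiable whenever its binary clauses are, which
leaves a Krom test.

The claim is invariant under renaming, so assume (a)--(c), and let $M$ satisfy
the binary clauses. Then $M\setminus H$ satisfies every clause with a negative
literal over $H$. In any other clause, a positive literal over $H$ would stand
alone by (b) and (c). Such a clause therefore lies over $Q$, is binary by (a),
and holds in $M\setminus H$ too.
\end{proof}

\section{Forgetting}\label{sec:forget}

\subsection{Basic properties}
An interpretation $M$ is a model of $\Forget(\varphi,V)$ iff $\varphi$ has a
model $N$ with $N\setminus V=M\setminus V$. We say that $M$ arises by
\emph{changing $N$ on $V$}. Equivalently, the atoms of $V$ are eliminated in
turn by
$\Forget(\varphi,\{p\})\equiv\varphi[p/\top]\lor\varphi[p/\bot]$.
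Since $\varphi\models\Forget(\varphi,V)$, the problem \VarIND\ is the case
$\Pi=\Sigma$ of \VarStrong.

For a term $t$, let $t^{-V}$ be $t$ without its literals over $V$. The
following facts are standard (cf.\ \cite{LLM,Marquis}).

\begin{lemma}\label{lem:basic}
Let $\varphi,\psi$ be formulas, $t$ a term and $V$ a set of atoms.
\begin{enumerate}[(i)]
\item $\Forget(\varphi,V)\land t$ is satisfiable iff $\varphi\land t^{-V}$ is.
\item $\Forget(\varphi,V)\models\Forget(\psi,V)$ iff
 $\varphi\models\Forget(\psi,V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A model of $\varphi$ can be changed on $V$ to satisfy $t$ iff it satisfies
$t^{-V}$.

(ii) The models of $\Forget(\varphi,V)$ are those of $\varphi$ up to changes on
$V$, and such changes do not affect the truth of $\Forget(\psi,V)$.
\end{proof}

By (ii), \VarEnt\ and \VarWeak\ are the same problem.

\subsection{Forgetting by resolution}
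The elimination rule of Davis and Putnam \cite{DP}, which is Theorem~6 of
\cite{Wang}, will be needed only for Krom theories. Write a CNF theory $\Sigma$
as $R\land(p\lor A)\land(\neg p\lor B)$, where $R,A,B$ are CNF theories without
$p$. Substituting the two values of $p$ and distributing gives
\begin{equation}\label{eq:dp}
\Forget(\Sigma,\{p\})\;\equiv\;R\land(A\lor B)\;\equiv\;
R\land\bigwedge_{a\in A,\ b\in B}(a\lor b).
\end{equation}

\subsection{Complexities}

\subsubsection{DNF, CNF and arbitrary theories}
Here we use that unsatisfiability of CNF theories and validity of DNF theories
are \coNP-complete \cite{Cook}, and that truth of closed formulas
$\forall X\exists V\,\Sigma$ with $\Sigma$ in CNF is \PIP-complete \cite{Wra}.

\begin{proposition}
\begin{enumerate}[(i)]
\item For CNF theories, and for arbitrary theories, the first four problems of
 Table~\ref{tab} are \PIP-complete and the last two are \coNP-complete.
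\item For DNF theories all six problems are \coNP-complete.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Membership. \VarWeak\ asks whether every model of $\Pi$ has some change on
$V$ that satisfies $\Sigma$, so it is in \PIP. \VarStrong\ asks whether every
change on $V$ of every model of $\Sigma$ satisfies $\Pi$, so it is in \coNP,
and so is \VarIND. Each other problem consists of one or two such questions.

Hardness. For $\Pi=\top$, each of the first four problems asks whether
$\forall X\exists V\,\Sigma$ is true, where $X$ is the set of atoms outside
$V$. For the last two, let $\gamma$ be a CNF theory and $p$ a new atom. Then
$\Forget(\gamma\land p,\{p\})\equiv\gamma$, and this entails $\gamma\land p$
iff $\gamma$ is unsatisfiable.

(ii) Membership. We have $\Forget(\bigvee_jt_j,V)\equiv\bigvee_jt_j^{-V}$, so
each problem is an entailment or equivalence between formulas computable in
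polynomial time.

Hardness. For $\Pi=\top$ and $V=\emptyset$, the first four problems ask whether
$\Sigma$ is valid. For the last two, let $\delta$ be a DNF theory and $p$ a new
atom. Then $\Forget(\delta\lor p,\{p\})\equiv\top$, and this entails
$\delta\lor p$ iff $\delta$ is valid.
\end{proof}

\subsubsection{Horn theories and their variants}

\begin{theorem}\label{thm:main}
Let $\Pi,\Sigma$ range over Horn (resp.\ ren-Horn, q-Horn) theories, and $V$
over sets of atoms.
\begin{enumerate}[(i)]
\item Deciding $\Pi\models\Forget(\Sigma,V)$ is \coNP-complete.
\item Deciding $\Forget(\Pi,V)\models\Sigma$ is tractable.
\item Deciding $\Forget(\Pi,V)\models\Forget(\Sigma,V)$ is \coNP-complete.
\end{enumerate}
Problems (i) and (iii) stay hard when $\Pi\cup\Sigma$ is an acyclic Horn theory
with at most one non-binary clause, and $\Sigma$ depends only on $V$.
\end{theorem}
\begin{proof}
Problems (i) and (iii) coincide by Lemma~\ref{lem:basic}(ii).

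Membership. By Lemmas~\ref{lem:sat} and~\ref{lem:basic}(i), we can test in
polynomial time whether a term is consistent with the result of forgetting $V$
from a q-Horn theory. For (ii), check that no term $\neg c$ with $c\in\Sigma$
is consistent with $\Forget(\Pi,V)$. To refute (i), guess a model $M$ of $\Pi$
and check that the term of all literals true in $M$ is inconsistent with
$\Forget(\Sigma,V)$.

Hardness. Let $G=(V,E)$ be a graph. Its vertices are the atoms to be forgotten,
and each vertex $v$ has three further atoms $v_1,v_2,v_3$. Put
\begin{align*}
\Pi&=\{\neg u_i\lor\neg v_i\mid uv\in E,\ 1\le i\le3\},\\
\Sigma&=\{\neg v_i\lor v\mid v\in V,\ 1\le i\le3\}\cup
 \Big\{\bigvee_{v\in V}\neg v\Big\}.
\end{align*}
These are Horn clauses whose only dependency arcs are $(v_i,v)$, so they have
the stated form. For an interpretation $M$, let $C_i=\{v\in V\mid v_i\in M\}$.
Then
\begin{align*}
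M\models\Pi&\iff C_1,C_2,C_3\text{ are independent in }G,\\
M\models\Sigma&\iff C_1\cup C_2\cup C_3\subseteq M\cap V\subsetneq V,\\
M\models\Forget(\Sigma,V)&\iff C_1\cup C_2\cup C_3\subsetneq V.
\end{align*}
The first two lines restate the clauses. The third follows from the second,
because a change on $V$ fixes the $C_i$ and can turn $M\cap V$ into any subset
of $V$. Hence $\Pi\not\models\Forget(\Sigma,V)$ iff three independent sets
cover $V$, that is, iff $G$ is 3-colourable.
\end{proof}

The rest of the Horn column follows.

\begin{corollary}
For Horn (resp.\ ren-Horn, q-Horn) theories, deciding
$\Pi\equiv\Forget(\Sigma,V)$ and deciding
$\Forget(\Pi,V)\equiv\Forget(\Sigma,V)$ are \coNP-complete, and deciding
$\Forget(\Pi,V)\equiv\Pi$ is tractable.
\end{corollary}
\begin{proof}
Membership. Each of the first two problems consists of two entailments from
Theorem~\ref{thm:main}. The third is (ii) with $\Sigma=\Pi$.

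Hardness. The theory $\Pi$ built above has no atom from $V$. Therefore
$\Forget(\Pi,V)\equiv\Pi$ and
$\Forget(\Pi\cup\Sigma,V)\equiv\Pi\land\Forget(\Sigma,V)$. So for the pair
$\Pi$, $\Pi\cup\Sigma$, each of the two equivalences holds iff
$\Pi\models\Forget(\Sigma,V)$.
\end{proof}

\begin{remark}\label{rem:sat}
A reader who prefers to assume only Cook's theorem can use the same $\Sigma$
with two colours. Given a CNF theory $\gamma$ over $V$, let $\Pi$ be $\gamma$
with each positive literal $v$ replaced by $\neg v_1$ and each negative literal
$\neg v$ by $\neg v_2$. As above, $\Pi\not\models\Forget(\Sigma,V)$ iff $\Pi$
has a model with $C_1\cup C_2=V$. A model $I\subseteq V$ of $\gamma$ gives one,
with $C_1=V\setminus I$ and $C_2=I$. Conversely, in any such model $\neg v_1$
implies $v\in C_2$ and $\neg v_2$ implies $v\notin C_2$, so $C_2\models\gamma$.
This proves hardness for acyclic Horn theories again, though the clauses of
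$\Pi$ need no longer be binary.
\end{remark}

\subsubsection{Krom theories}

\begin{proposition}\label{prop:krom}
For Krom theories all six problems are tractable.
\end{proposition}
\begin{proof}
If $\Sigma$ is Krom, then $a$ and $b$ in (\ref{eq:dp}) have at most one literal
each. After tautologies and repetitions are dropped, the result is again Krom,
and so has $O(n^2)$ clauses, where $n$ is the number of atoms of the input.
Iterating computes $\Forget(\Sigma,V)$ as a Krom theory in polynomial time.
Entailment between Krom theories is decided clause by clause with
Lemma~\ref{lem:sat}.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{The proof by prime implicates}
Wang \cite{Wang}, adapting a construction of Eiter and Makino \cite{EM}, starts
from a 3CNF formula. Each variable $x$ gets a second atom $x'$ that stands for
$\neg x$, and a chain of hidden atoms passes through the clauses. One then
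determines the prime implicates that resolution generates along the chain, and
translates between these and satisfying assignments in both directions.
Membership also goes through prime implicates. None of these steps occurs in
the proof of Theorem~\ref{thm:main}.

The proof of item (ii) in \cite{Wang} distinguishes cases, and asserts that
$\Forget(\Pi,V)$ entails no clause that mentions $V$. This fails for
$\Pi=\{\neg a\}$, $V=\{b\}$ and the clause $\neg a\lor\neg b$. The theorem is
unaffected, and Lemma~\ref{lem:basic}(i) treats all clauses alike.

\subsection{Restricted and common equivalence}
Fl\"ogel, Kleine B\"uning and Lettmann \cite{FKL} showed that equivalence of
Horn formulas on a given set of atoms is \coNP-complete. Liberatore
\cite[Theorem~5]{Lib20} showed the same for equivalence on the shared atoms,
even when one formula is a subset of the other. Marquis \cite{Marquis} studied
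existentially quantified Horn and ren-Horn formulas as compilation languages.

The shortest earlier hardness argument that we know hides one atom per clause.
We recall it as the method of \cite{Lib20} and, in a version for formulas whose
clauses are each all positive or all negative, of \cite{FKL}. These two
attributions are from memory. For a CNF theory $\gamma$, put $x^*=x$ and
$(\neg x)^*=x'$, and forget the atoms $y_c$ in
\[
\Pi=\{\neg x\lor\neg x'\mid x\text{ occurs in }\gamma\},\qquad
\Sigma=\{\neg l^*\lor y_c\mid l\in c\in\gamma\}\cup
\Big\{\bigvee_{c\in\gamma}\neg y_c\Big\}.
\]
The verification has two steps. The first computes the result of forgetting.
The second shows that the encoding of signs preserves satisfiability, by
translating assignments in each direction. The version for positive and
negative clauses takes this step from the hardness of its source problem.

Our proof keeps the first step and has no need of the second, since a
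countermodel is itself a cover by three independent sets. Moreover, our
$\Sigma$ holds no information about the instance apart from its size, whereas
the $\Sigma$ above holds all of $\gamma$. The saving over this argument is
smaller than the saving over \cite{Wang}. It comes from the choice of textbook
problem, as Remark~\ref{rem:sat} shows.

\subsection{Origin of the clauses}
Binary implications that feed one long clause are a known device, and we do not
claim it. Liberatore uses it in reductions for Horn minimization problems, from
vertex cover \cite{Lib05} and from satisfiability \cite{Lib22}. Eriksson et al.\
\cite{ELOOPR} encode multicoloured independent sets by quantified Horn formulas
with an additional clause. With two colours, our $\Sigma$ is the theory of
Example~3 in \cite{Wang} with the literal $p$ deleted. There it serves only to
show that forgetting can increase size exponentially. Our $\Pi$ consists of the
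edge clauses of the usual propositional encoding of colouring. What we add is
the observation that these two theories, unaltered, prove the lower bound.

\section{Concluding Remarks}\label{sec:concl}
For Horn, ren-Horn and q-Horn theories, the complexity of the six problems
follows from one consistency test and from the definition of 3-colourability.
The hard instances have a single clause with more than two literals. By
Proposition~\ref{prop:krom}, no reduction can do without such a clause unless
$\mathrm{P}=\NP$.

\end{document}
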